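\documentclass[notitlepage,onecolumn]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textit{#1.} }{\hfill$\square$\medskip}
\newcommand{\T}{\mathbb{T}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\head}[1]{\bigskip\noindent\textbf{#1}\par\smallskip}

\begin{document}

\title{Debiasing Gaussian quadrature on an interval\\ under a Szeg\H{o}-type condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a probability measure $\mu$ on $[-1,1]$ and a random quadrature formula with positive weights which is unbiased for every integrable function and, in each realization, exact for polynomials of degree $D$. The classical general constructions use $D+1$ nodes, about twice as many as the deterministic formula of Gauss. We prove that $D/2+o(D)$ nodes suffice whenever the density $w$ of the absolutely continuous part of $\mu$ satisfies $\int|\log w|^{p}(1-x^{2})^{-1/2}dx<\infty$ for some $p>1$. No continuity is needed, and the singular part is arbitrary.

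If $\mu$ has an almost everywhere continuous density lying between positive multiples of $(1-x^{2})^{s}$ and $(1-x^{2})^{-1/2}$, then for large $D$ a formula with $(\frac12+\varepsilon)D$ nodes also attains the Monte Carlo variance factor. Its variance is at most $C/D$ times the squared $L^{2}(\mu)$ distance from the integrand to the polynomials of degree $D$. No fixed rate can replace the term $o(D)$, and some measures of full support need all $D+1$ nodes. These are existence results, with cost counted in evaluations of the integrand.\newline
\textbf{Keywords and phrases: }unbiased estimates, Gaussian quadrature, stochastic quadrature formulas, Monte Carlo integration, Blaschke products
\end{abstract}

\section{Introduction.}

Suppose $\mu$ is a probability measure on $[-1,1]$ with infinite support, and that $\mu f=\int f\,d\mu$ is to be estimated from a few values of $f$. By a \textit{formula} with $n$ nodes we mean
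\[
Qf=\sum_{i=1}^{n}c_{i}f(x_{i}),\qquad c_{i}\geq0,\quad x_{i}\in[-1,1].
\]
It has \textit{degree} $D$ if $Q\varphi=\mu\varphi$ for all polynomials $\varphi$ of degree at most $D$. A random formula is \textit{unbiased} if $E(Qf)=\mu f$ for every $\mu$-integrable Borel function $f$. The formula of Gauss has degree $2n-1$, the largest possible, but it comes with no standard error. Crude Monte Carlo is unbiased, but its degree is $0$.

McLeish (2010) argued that one need not choose between the accuracy of a numerical method and the error estimates of Monte Carlo. He debiased a convergent sequence by truncating its telescoping series at a random index, applied this to Simpson's rule, and examined what unbiasedness costs; see also Rhee and Glynn (2015). The resulting quadrature has an unbounded number of nodes and weights of both signs. We ask the same question about cost for Gaussian quadrature, with a fixed budget and positive weights.

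Let $n_{\mu}(D)$ be the least $n$ for which some unbiased random formula has, with probability one, degree $D$ and at most $n$ nodes. Then
\begin{equation}
\frac{D+1}{2}\leq n_{\mu}(D)\leq D+1. \label{triv}
\end{equation}
The lower bound follows by integrating $\prod(x-x_{i})^{2}$. The upper bound is the case $j=D+1$ of the following fact (see Winkler (1988)).

\begin{quote}
(C) A finite positive measure on a compact interval is the mean of a random positive measure which has at most $j$ atoms and the same moments of orders $0,\dots,j-1$.
\end{quote}
Indeed the measures with these moments form a compact convex set whose extreme points have at most $j$ atoms, and Choquet's theorem applies.

Gauss gains the factor two in (\ref{triv}) by placing every node in exactly the right position. Unbiasedness requires the nodes to move and to reproduce $\mu$ on average at every scale, however rough $\mu$ may be. We show that under a slight strengthening of Szeg\H{o}'s condition these two demands are compatible, so that $n_{\mu}(D)\sim D/2$ (Theorem \ref{main}). For almost everywhere continuous densities with power bounds at the endpoints we obtain the variance factor of Monte Carlo as well (Theorem \ref{variance}).

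Unbiased formulas with polynomial exactness go back to Ermakov and Zolotukhin (1960), who use $D+1$ nodes and signed weights. Haber (1969) called them stochastic quadrature formulas, and Siegel and O'Brien (1985) and Chopin and Gerber (2022) give constructions for the uniform distribution. Migliorati and Nobile (2018) obtain a bound of the type in Theorem \ref{variance} from order $D\log D$ nodes, without positivity. Neumayer, Sch\"{a}fer and Ullrich (2026) obtain positive exact formulas, with high probability, on order $D\log D$ independent nodes. Several of these methods work in any dimension, but none approaches the Gaussian number of nodes.

We borrow several ideas. Positive formulas are parametrized by Blaschke products, as in Szeg\H{o} quadrature (Jones, Nj\aa stad and Thron (1989); see also Peherstorfer (1981)). Averaging over a random phase is modelled on Aleksandrov's (1987) disintegration of Lebesgue measure into the measures of Clark (1972). Randomizing the number of nodes to reduce the variance is due to Bakhvalov (1961). The last step in the proof of Theorem \ref{main} is a telescoping sum with a random index, as in McLeish (2010).

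\section{The debiased formula and its variance}

\begin{theorem}
\label{main}Let $d\mu=w(x)dx+d\mu_{s}$ be a probability measure on $[-1,1]$, with $\mu_{s}$ singular. Suppose that for some $p>1$,
\begin{equation}
\int_{-1}^{1}\frac{|\log w(x)|^{p}}{\sqrt{1-x^{2}}}\,dx<\infty. \label{sz}
\end{equation}
Then $n_{\mu}(D)/D\rightarrow\frac12$ as $D\rightarrow\infty$.
\end{theorem}

\begin{theorem}
\label{variance}Let $d\mu=w(x)dx$ be a probability measure on $[-1,1]$. Suppose that $w$ is continuous almost everywhere and that, for some $s\geq0$ and positive $A_{1},A_{2}$,
\[
A_{1}(1-x^{2})^{s}\leq w(x)\leq A_{2}(1-x^{2})^{-1/2}.
\]
For every $\varepsilon>0$ there is a constant $C=C(\mu,\varepsilon)$ with the following property. For all large $D$ there is an unbiased random formula $Q$, of degree $D$ and with at most $(\frac12+\varepsilon)D$ nodes in each realization, such that for all $f\in L^{2}(\mu)$,
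\begin{equation}
\var(Qf)\leq\frac{C}{D}\,\min_{\deg\varphi\leq D}\int(f-\varphi)^{2}d\mu. \label{vb}
\end{equation}
\end{theorem}

\noindent\textbf{Note:} The order $1/D$ in (\ref{vb}) is the best possible. Let $f$ take independent random signs on the sets $A$ of a fine partition. Averaged over the signs, $(Qf)^{2}$ equals $\sum_{A}Q(A)^{2}\geq1/n$, while $(\mu f)^{2}$ is arbitrarily small and $\mu f^{2}=1$.

\medskip

The formula will have the form $Q=N\cdot(S+\widehat{\lambda})$. Here $N$ is a polynomial of low degree which lies just under the density, except on a sparse set. The measure $S$ is a nearly Gaussian formula whose nodes avoid that set. The measure $\widehat{\lambda}$ is a small sample from the part of $\mu$ that is left over. The sampling error of $\widehat{\lambda}$ is cancelled on polynomials by moving the nodes of $S$. This raises the mean density of $S$ only to second order, which is little enough to be taken out of the leftover part.

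\head{Passing to the circle.}

Let $\T=\mathbb{R}/2\pi\mathbb{Z}$, $z=e^{i\theta}$ and $dm=d\theta/2\pi$, and let $|\theta|$ be the distance to $0$. The map $x=\cos\theta$ identifies measures on $[-1,1]$, measures on $[0,\pi]$, and even measures on $\T$. Nodes are always counted in $[0,\pi]$. The absolutely continuous part of $\mu$ becomes $u\,m$, where $u(\theta)=\pi w(\cos\theta)|\sin\theta|$, and (\ref{sz}) says that $\log u\in L^{p}(m)$.

Write $\lambda\equiv_{j}\lambda'$ if two measures agree on trigonometric polynomials of degree at most $j$. A formula has degree $D$ exactly when $Q\equiv_{D}\mu$.

Fix $0<\varepsilon<\frac1{10}$, let $D$ be large and put $k=\lfloor\varepsilon D\rfloor$. Unless we say otherwise, positive constants $C,c$ depend only on $\varepsilon$, and $\|\cdot\|$ is the supremum norm. Divide $[0,\pi]$ into $D$ equal \textit{cells}, and put
\[
P(\theta)=D(1+D|\theta|)^{-3},\qquad\omega(\theta)=1+D|\sin\theta|.
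\]
Convolution is $Y\ast\lambda(\theta)=\int Y(\theta-\theta')d\lambda(\theta')$, and $Y\ast g=Y\ast(gm)$. We have $P\ast P\leq CP$ and $\omega(\theta')\leq(1+D|\theta-\theta'|)\omega(\theta)$. Hence, for points $\theta_{i}$ at least $c/D$ apart,
\begin{equation}
P\ast\omega\leq C\omega,\qquad\frac1D\sum_{i}P(\theta-\theta_{i})\omega(\theta_{i})\leq C\omega(\theta), \label{sums}
\end{equation}
and the same holds with $1$ in place of $\omega$.

Choose smooth even real functions $\chi$ and $\chi_{0}$. The first equals $1$ on $[0,1+\varepsilon]$ and vanishes beyond $1+\frac32\varepsilon$. The second equals $1$ near $0$ and vanishes beyond $\varepsilon/2$. Let $V,V_{0},V_{+}$ be the trigonometric polynomials whose $j$th Fourier coefficients are
\[
\chi(j/D),\qquad\chi_{0}(j/D),\qquad(\chi-\chi_{0})(j/D)1_{\{j>0\}}.
\]
Then $V=V_{0}+V_{+}+\overline{V_{+}}$ and $(V\ast\lambda)m\equiv_{D+k}\lambda$. By Poisson summation and Cauchy's estimate, each of these three kernels $Y$ satisfies
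\begin{equation}
|Y(\theta+iy)|\leq Ce^{2D|y|}P(\theta),\qquad|Y'|\leq CDP,\qquad|Y''|\leq CD^{2}P. \label{ker}
\end{equation}

\head{A Gaussian formula that can move.}

Let $g$ be real, even and continuous, with $\|g\|\leq c$. Define
\[
s_{g}=1-V_{+}\ast g,\qquad W_{g}=\frac{1+V_{0}\ast g}{|s_{g}|^{2}}=1+V\ast g+\Gamma(g),
\]
where the last equality defines $\Gamma$. The function $s_{g}$ is a polynomial in $z$ with real coefficients and degree at most $D+2k$. For small $c$ we have $|s_{g}-1|\leq\frac12$ in the closed disc, and $\frac12\leq W_{g}\leq2$. The remainder $\Gamma$ vanishes to second order in $V_{0}\ast g$ and $V_{+}\ast g$, so $\Gamma(0)=0$ and
\begin{equation}
|\Gamma(g)-\Gamma(\tilde g)|\leq C(\|g\|+\|\tilde g\|)\,P\ast|g-\tilde g|. \label{gam}
\end{equation}

Let $B$ be a finite Blaschke product of even degree, with real coefficients, $B(1)=1$, and $|B'|\leq CD$ on the circle. Let $D'$ be the even member of $\{D+2k+1,D+2k+2\}$, and put
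\[
U(z)=z^{D'}\frac{s_{g}(1/z)}{s_{g}(z)}B(z),\qquad U(e^{i\theta})=e^{i\Phi(\theta)},\quad\Phi(0)=0.
\]
Thus $\Phi=D'\theta-2\arg s_{g}+\beta$, where $\beta$ is the phase of $B$. The function $\Phi$ is odd, $\Phi(\pi)\in2\pi\mathbb{Z}$, and there is a constant $0<c_{0}\leq\frac12$ such that
\[
D/2\leq\Phi'\leq D/c_{0}.
\]
Let $\theta_{i}$ be the solutions in $\T$ of $\Phi(\theta_{i})\in\pi+2\pi\mathbb{Z}$, and set
\[
\sigma=\sum_{i}\frac{\delta_{\theta_{i}}}{\Phi'(\theta_{i})},\qquad T=W_{g}\,\sigma.
\]
These are even positive measures with $(D'+\deg B)/2$ nodes. The nodes are at distance at least $\pi c_{0}/D$ from each other and from $\{0,\pi\}$. Denote by $Z$ and $Z'$ the closed neighbourhoods of $\{0,\pi\}$ of radii $c_{0}/D$ and $2c_{0}/D$. Neither contains a node. Let $\Pi_{r}(\psi)=\sum_{j\in\mathbb{Z}}r^{|j|}e^{ij\psi}$ be the Poisson kernel.

\begin{lemma}
\label{exact}As $r\uparrow1$, the probability measures $\Pi_{r}(\Phi-\pi)m$ converge weakly to $\sigma$. Moreover $T\equiv_{D+k}W_{g}m$.
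\end{lemma}

\begin{proof}
We have $\Pi_{r}(\Phi-\pi)=\sum_{j}(-r)^{|j|}U^{j}$. This has integral $1$, because $U$ is analytic in the closed disc and $U(0)=0$. The limit follows from the substitution $\psi=\Phi(\theta)$. If $\varphi$ has degree at most $D+k$ and $j\geq1$, then on the circle
\[
\varphi W_{g}U^{j}=\varphi\,(1+V_{0}\ast g)\,z^{D'}BU^{j-1}s_{g}^{-2}.
\]
The right side is analytic in the disc and vanishes at $0$, since $\varphi(1+V_{0}\ast g)$ has degree less than $D'$. Its integral is therefore zero. Negative $j$ follow by conjugation, so only $j=0$ contributes to $T\varphi$.
\end{proof}

For Theorem \ref{main} we take $t$ uniform on $[0,\frac12]$ and
\begin{equation}
B(z)=\Big(\frac{z-t}{1-tz}\Big)^{2k},\qquad\text{so that}\quad\partial_{t}\beta(\theta,t)=\frac{4k\sin\theta}{1-2t\cos\theta+t^{2}}. \label{B}
\end{equation}

\begin{lemma}
\label{phase}Let $\theta\in(0,\pi)\setminus Z$. Let $\psi(t)$ be a Lipschitz function with $|\psi'-\partial_{t}\beta|\leq\alpha\,\partial_{t}\beta$ almost everywhere, where $0\leq\alpha\leq\frac12$. Then for $0<r<1$,
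\[
|E\,\Pi_{r}(\psi(t))-1|\leq C(\alpha+1/\omega(\theta)).
\]
\end{lemma}

\begin{proof}
Put $X=E\,\Pi_{r}(\psi)$ and $Y=E[\Pi_{r}(\psi)\psi'/\partial_{t}\beta]$. Then $|X-Y|\leq\alpha X$, and
\[
Y=E[\psi'/\partial_{t}\beta]+E[(\Pi_{r}(\psi)-1)\psi'/\partial_{t}\beta].
\]
The first term is within $\alpha$ of $1$. In the second we integrate by parts. The function $\Pi_{r}-1$ has a primitive bounded by $2\pi$, and $1/\partial_{t}\beta$ has supremum and total variation at most $C/\omega(\theta)$. So the second term is $O(1/\omega(\theta))$.
\end{proof}

\head{Sweeping the nodes out of a sparse set.}

A rough density may fall far below its local average on a dense set, and the nodes must be kept out of that set. For a closed set $K$, let $\kappa_{x}=\delta_{x}$ if $x\in K$. Otherwise let $\kappa_{x}$ be the probability measure with mean $x$ on the two ends of the gap of $K$ containing $x$. Write $\mathcal{K}\lambda=\int\kappa_{x}\,d\lambda(x)$.

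\begin{lemma}
\label{sweep}Let $0<\gamma\leq c$, and let $G$ be an even Borel set with $m(G\cap I)\leq\gamma^{4}m(I)$ for every cell $I$. There are an even open set $\widehat{G}$ with $m(\widehat{G})\leq\gamma$ and a random even closed set $K\supset\T\setminus\widehat{G}$, whose gaps have length at most $\gamma/D$, such that
\[
E\,\mathcal{K}(1_{\T\setminus Z'}m)\leq(1+C\gamma)1_{\T\setminus(G\cup Z)}m.
\]
\end{lemma}

\begin{proof}
Let $\widehat{G}$ be the union of the open arcs in which $G$ has relative measure greater than $\gamma^{2}$. It contains almost every point of $G$. These arcs are shorter than a cell, since in a longer arc the relative measure is at most $3\gamma^{4}$. The weak type maximal inequality gives $m(\widehat{G}\cap I)\leq6\gamma^{2}m(I)$ for each cell. So $m(\widehat{G})\leq\gamma$, and the components of $\widehat{G}$ have length at most $12\pi\gamma^{2}/D\leq\gamma/D$.

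Put into $K$ the complement of $\widehat{G}$ and any component containing $0$ or $\pi$; such a component lies in $Z$. Now take a component $(a,b)\subset(0,\pi)$. Since $a,b\notin\widehat{G}$, the set $G$ has relative measure at most $\gamma^{2}$ in $(a,x)$ and in $(x,b)$, for every $x\in(a,b)$.

Let $F(x)$ be the length of $(a,x)\setminus G$, let $\ell=F(b)$, and let $L(v)=1/(1+e^{-v})$. With $\xi$ uniform on $[0,1]$, put
\[
v_{j}=\gamma(j+\xi),\qquad x_{j}=\min\{x:F(x)=\ell L(v_{j})\},\qquad j\in\mathbb{Z}.
\]
Add the points $\pm x_{j}$ to $K$, using the same $\xi$ for all components. The $x_{j}$ accumulate exactly at $a$ and $b$, so $K$ is closed.

Sweeping the length measure on $(a,b)$ gives $x_{j}$ the mass $(x_{j+1}-x_{j-1})/2$. Since $|(\log L')'|\leq1$, the part of $(x_{j-1},x_{j+1})$ outside $G$ has length at most $2e^{\gamma}\gamma\ell L'(v_{j})$. The part inside $G$ has length at most
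\[
2\gamma^{2}\ell\min\{L(v_{j+1}),1-L(v_{j-1})\}\leq C\gamma^{2}\ell L'(v_{j}).
\]
So the mass at $x_{j}$ is at most $(1+C\gamma)\gamma\ell L'(v_{j})$. For $f\geq0$,
\[
E\sum_{j}\gamma\ell L'(v_{j})f(x_{j})=\int_{0}^{\ell}f(F^{-1}(y))\,dy=\int_{(a,b)\setminus G}f(x)\,dx.
\]
Mass outside $\widehat{G}$ does not move. Finally, when $\gamma\leq c_{0}$, mass outside $Z'$ cannot reach $Z$.
\end{proof}

Splitting one node disturbs the moments. Restoring them moves every other node, possibly into a gap. The next lemma resolves this feedback with one fixed point.

\begin{lemma}
\label{core}There is a constant $C_{1}$, depending only on $\varepsilon$, such that the following holds for $0<\tau\leq c$. Let $G$ be as in Lemma \ref{sweep} with $\gamma=\tau^{2}$, and put
\begin{equation}
\eta=C_{1}\tau^{2},\qquad H=(1+\eta+C_{1}/\omega)\,1_{\T\setminus(G\cup Z)}. \label{H}
\end{equation}
Let $\Delta$ be a random real even continuous function with $\|\Delta\|\leq\tau$ and $E\Delta=0$. Then one can construct, jointly with $\Delta$, a random even positive measure $S$ with at most $D/2+2k+1+\varepsilon D$ nodes, such that
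\[
S\equiv_{D+k}(1-\Delta)m\ \text{ almost surely},\qquad ES\leq Hm.
\]
\end{lemma}

\begin{proof}
Take $\Delta$, $t$ and $K$ independent. Put $\Xi(g,t)=V\ast(\mathcal{K}T-T)$. We will solve
\begin{equation}
g=-\Delta-\Gamma(g)-\Xi(g,t),\qquad\|g\|\leq2\tau. \label{fp}
\end{equation}
For a solution, Lemma \ref{exact} gives
\begin{equation}
\mathcal{K}T\equiv_{D+k}(1+g+\Gamma(g)+\Xi(g,t))m=(1-\Delta)m. \label{mom}
\end{equation}

\textit{Solving the equation.} Write $\Xi(\theta)=\sum_{i}c_{i}R_{\theta}(\theta_{i})$, where
\[
c_{i}=\frac{W_{g}(\theta_{i})}{\Phi'(\theta_{i})},\qquad R_{\theta}(x)=V\ast(\kappa_{x}-\delta_{x})(\theta).
\]
The function $R_{\theta}$ is the error in the linear interpolation of $V(\theta-\cdot)$ across the gaps of $K$. By (\ref{ker}) it is Lipschitz, and
\[
|R_{\theta}(x)|\leq C\gamma^{2}P(\theta-x),\qquad|R_{\theta}'(x)|\leq C\gamma DP(\theta-x).
\]
Since $c_{i}\leq C/D$, (\ref{sums}) gives $\|\Xi\|\leq C\gamma^{2}$.

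Now move $(g,t)$ along a segment with velocity $(\dot g,\dot t)$, and put $A=P\ast|\dot g|+\omega|\dot t|$. By (\ref{ker}) and (\ref{B}),
\[
|\dot\Phi|+|\dot W_{g}|+D^{-1}|\dot\Phi'|\leq CA,\qquad|W_{g}'|\leq CD,\qquad|\Phi''|\leq CD^{2}.
\]
As $\dot\theta_{i}=-\dot\Phi/\Phi'$, it follows that $|\dot\theta_{i}|+|\dot c_{i}|\leq CA(\theta_{i})/D$. Therefore
\[
|\dot\Xi(\theta)|\leq\frac{C\gamma}{D}\sum_{i}P(\theta-\theta_{i})A(\theta_{i}).
\]
By (\ref{sums}) we obtain $\|\dot\Xi\|\leq C\gamma\|\dot g\|$ when $\dot t=0$, and in general
\[
\|\dot\Xi/\omega\|\leq C\gamma(\|\dot g/\omega\|+|\dot t|).
\]
By (\ref{gam}), $\Gamma$ has Lipschitz constant $C\tau$ in both norms $\|\cdot\|$ and $\|\cdot/\omega\|$. For small $\tau$ the right side of (\ref{fp}) is thus a contraction of the ball $\|g\|\leq2\tau$. Its fixed point $g_{t}$ depends measurably on the data and satisfies
\begin{equation}
|g_{t}-g_{t'}|\leq C\gamma\,\omega\,|t-t'|,\qquad W_{g_{t}}\leq1-V\ast\Delta+C\tau^{2}. \label{lip}
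\end{equation}

\textit{The mean.} Fix $\Delta$, $K$ and $\theta\in(0,\pi)\setminus Z$. By (\ref{lip}) and (\ref{sums}), the derivative of $\arg s_{g_{t}}(\theta)$ in $t$ has modulus at most $C\gamma\omega(\theta)\leq C\gamma\,\partial_{t}\beta$. So Lemma \ref{phase} applies to $\psi(t)=\Phi(\theta)-\pi$, with $\alpha=C\gamma$. Using Lemma \ref{exact} to let $r\uparrow1$, and recalling that there are no nodes in $Z'$, we get
\begin{equation}
E(T\mid\Delta,K)\leq(1-V\ast\Delta+C\tau^{2}+C/\omega)\,1_{\T\setminus Z'}m. \label{cm}
\end{equation}
Apply $\mathcal{K}$ and take expectations. The term $V\ast\Delta$ disappears, because $\Delta$ has mean zero and is independent of $K$. Also $\omega$ changes by at most a factor $2$ across a gap. Lemma \ref{sweep} now gives
\[
E\,\mathcal{K}T\leq(1+C\tau^{2}+C/\omega)1_{\T\setminus(G\cup Z)}m.
\]

\textit{The number of nodes.} Only nodes in $\widehat{G}$ are split, each into two. Since $c_{i}\geq c/D$, (\ref{cm}) shows that their expected number given $\Delta$ is at most $CDm(\widehat{G})\leq C\gamma D$. Given $\Delta$, the event that there are at most $\varepsilon D$ of them thus has probability at least $1-C\gamma$.

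Draw $\Delta$ first, then draw $(t,K)$ conditioned on this event, and put $S=\mathcal{K}T$. The law of $\Delta$ is unchanged and (\ref{mom}) still holds. The conditioning multiplies our upper bound for the mean by at most $1+C\gamma$.
\end{proof}

\head{A polynomial under the density.}

So far $\mu$ has played no part. Fix $a$ with $1/p<a<1$, and write $I(\theta)$ for the cell containing $\theta$.

\begin{lemma}
\label{env}Assume (\ref{sz}) and fix a small $\tau$. For each large $D$ there are a set $G$ as in Lemma \ref{core} and a positive even trigonometric polynomial $N$ of degree at most $k$ such that:
\begin{enumerate}
\item[(i)] $NH\leq u$ almost everywhere;
\item[(ii)] $N(\theta)\leq\exp((D|\theta-\theta'|)^{a})N(\theta')$ for all $\theta,\theta'$;
\item[(iii)] $\liminf_{D\to\infty}\inf_{I(\theta)}N\geq u(\theta)/(1+\eta)^{2}$ for almost every $\theta\in(0,\pi)$.
\end{enumerate}
\end{lemma}

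\begin{proof}
Put $\delta=\tau^{8}$ and $\tilde u=u/(1+\eta+C_{1}/\omega)$. For each cell define the lower quantile
\[
q_{I}=\sup\big\{q:\ m\{\theta\in I\setminus Z:\tilde u<q\}\leq\delta\,m(I)\big\}\in(0,\infty).
\]
Let $G$ be the even set with $G\cap I=\{\theta\in I\setminus Z:\tilde u<q_{I}\}$. Then $m(G\cap I)\leq\delta m(I)$.

Choose $a<a'<1$ and a nonzero real even function $\chi_{1}$, supported in $[-\varepsilon/2,\varepsilon/2]$, whose Fourier transform is $O(\exp(-|\xi|^{a'}))$. A Gevrey bump will do. Let $J$ be the square of $\sum_{j}\chi_{1}(j/D)z^{j}$, normalized so that $\int J\,dm=1$. It has degree at most $k$. By Poisson summation, $J(\theta)=O(D\exp(-(D|\theta|)^{a'}))$. So there is a number $M$, independent of $D$, with
\[
\int J(\theta)\exp\big((D|\theta|-M)_{+}^{a}\big)\,dm\leq1+\eta.
\]
Define
\[
v(\theta)=\min_{I}\,q_{I}\exp\big((D\operatorname{dist}(|\theta|,I)-M)_{+}^{a}\big),\qquad N=\frac{J\ast v}{1+\eta}.
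\]
Then $N\leq q_{I}$ on $I$, which gives (i). Property (ii) holds for each function in the minimum, and it is preserved by taking minima and by convolution with $J$.

For (iii), let $\theta\in(0,\pi)$ be a point of approximate continuity of $u$ at which the maximal function of $|\log u|^{p}$ is finite. Almost every point qualifies. For cells within a fixed multiple of $1/D$ from $\theta$, we have $q_{I}\rightarrow u(\theta)/(1+\eta)$.

Now let $I$ be any cell, at distance $x/D$ from $\theta$. Since $\tilde u\leq q_{I}$ on a fraction at least $\delta$ of $I$,
\[
(\log_{-}q_{I})^{p}\leq\frac{1}{\delta\,m(I)}\int_{I}|\log\tilde u|^{p}dm\leq C_{\theta}(1+x),
\]
where $C_{\theta}$ does not depend on $D$ or $I$. As $a>1/p$, it follows for each fixed $L$ that $q_{I}\exp((x-L-M)_{+}^{a})\rightarrow\infty$ as $x\rightarrow\infty$, uniformly in $D$. Hence
\[
\liminf_{D\to\infty}\ \inf_{|\theta'-\theta|\leq L/D}v(\theta')\geq\frac{u(\theta)}{1+\eta}\qquad\text{for every }L.
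\]
The mass of $J$ outside $|\theta|\leq L/D$ is uniformly small for large $L$, and (iii) follows.
\end{proof}

\head{Sampling what is left.}

The candidates for the mean density of $S$ form the set
\[
\mathcal{H}=\{h\text{ even}:\ 0\leq h\leq H,\quad hm\equiv_{D+k}m\}.
\]
It is not empty, by Lemma \ref{core} with $\Delta=0$.

\begin{lemma}
\label{rest}Assume (\ref{sz}). Let $\tau$ be small enough, and then let $D$ be large enough. For every $h\in\mathcal{H}$, the measure $\lambda=N^{-1}\mu-hm$ is the mean of a random even positive measure $\widehat{\lambda}$ which has at most $\varepsilon D$ nodes and satisfies $\|V\ast(\widehat{\lambda}-\lambda)\|\leq\tau$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_{0}+(H-h)m$, where $\lambda_{0}=N^{-1}\mu-Hm$. Both parts are positive. The second has mass $\int H\,dm-1\leq\eta+o(1)$.

For a cell $I$ put $M_{I}=\lambda_{0}(I)/m(I)$. If $I$ does not meet $Z$, then
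\[
M_{I}\leq\frac{\mu(I)}{m(I)\inf_{I}N}-(1-\delta).
\]
We may assume $\delta\leq\eta<\frac14$. By Lemma \ref{env}(iii) and the differentiation theorem for measures,
\begin{equation}
\limsup_{D\to\infty}M_{I(\theta)}\leq(1+\eta)^{2}-1+\delta\leq4\eta\quad\text{for almost every }\theta. \label{light}
\end{equation}
Fix a large number $\Lambda$. Call $I$ \textit{heavy} if $M_{I}>1$ or $\inf_{I}N<e^{-\Lambda}$, and \textit{light} otherwise. By (\ref{light}) and Fatou's lemma, the light cells have total $\lambda_{0}$-mass at most $4\eta+o(1)$. For large $D$ there are at most $bD$ heavy cells, where
\[
b=m\{u\leq4e^{-\Lambda}\}+e^{-\Lambda}.
\]
Since $\log u$ is integrable, $\Lambda b\rightarrow0$ as $\Lambda\rightarrow\infty$.

\textit{The light parts.} Treat separately the measure $(H-h)m$ and the restriction of $\lambda_{0}$ to the light cells, both regarded on $[0,\pi]$. Cut each at its quantiles into the fewest consecutive pieces of equal mass at most $c\tau/D$. Independently replace each piece by one atom of the same mass, at a point drawn from that piece.

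This is unbiased, and it changes the distribution function by at most $c\tau/D$. Since $\int|V'|\,d\theta\leq CD$, it changes each convolution with $V$ by at most $\tau/3$, provided $c$ is small. The number of nodes used is at most
\[
2+\frac{(5\eta+o(1))D}{c\tau}.
\]
Because $\eta=C_{1}\tau^{2}$, this is less than $\varepsilon D/2$ when $\tau$ is small.

\textit{The heavy part.} Let $A$ be a maximal run of $r$ consecutive heavy cells, with centre $x_{A}$. Apply (C) with $j$ atoms, in the variable $\theta$, to the restriction of $\lambda_{0}$ to $A$. Expand $V(\theta\mp x)$ in powers of $x-x_{A}$, using (\ref{ker}) on the disc of radius $\pi r/D$. The terms of order less than $j$ are integrated exactly. So the convolution with $V$ changes by at most
\begin{equation}
C2^{-j}e^{Cr}\lambda_{0}(A)\big(P(\theta-x_{A})+P(\theta+x_{A})\big). \label{heavy}
\end{equation}
Take $j=\lceil C'r+\log_{2}^{+}(D\lambda_{0}(A)/\tau)\rceil$ with $C'=C'(\varepsilon)$ large. By (\ref{sums}), the sum of (\ref{heavy}) over all runs is then at most $\tau/3$.

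Each run is adjacent to a light cell, so Lemma \ref{env}(ii) gives $N\geq e^{-\Lambda-\pi r}$ on $A$. Thus $\lambda_{0}(A)\leq e^{\Lambda+\pi r}\mu(A)$. By concavity, $\sum_{A}\log(1+D\mu(A))\leq bD\log(1+1/b)$. The runs therefore use at most
\[
CbD\big(1+\Lambda+\log(1/\tau)+\log(1+1/b)\big)
\]
nodes. This is less than $\varepsilon D/2$ when $\Lambda$ is large. None of these choices depends on $h$.
\end{proof}

\head{Removing the bias.}

\begin{proof}[Proof of Theorem \ref{main}]
Given $h\in\mathcal{H}$, draw $\widehat{\lambda}$ from Lemma \ref{rest}. Apply Lemma \ref{core} with $\Delta=V\ast(\widehat{\lambda}-\lambda)$, and define
\begin{equation}
Q_{h}=N\cdot(S+\widehat{\lambda}). \label{Q}
\end{equation}
This is a positive measure with at most $(\frac12+5\varepsilon)D$ nodes. In each realization,
\[
S+\widehat{\lambda}\equiv_{D+k}m+\lambda\equiv_{D+k}N^{-1}\mu.
\]
Since $N$ has degree at most $k$, it follows that $Q_{h}\equiv_{D}\mu$. Also $ES=\Psi(h)m$ for some $\Psi(h)\in\mathcal{H}$, and so
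\begin{equation}
EQ_{h}=\mu+N(\Psi(h)-h)m. \label{bias}
\end{equation}

Start from any $h_{0}\in\mathcal{H}$ and put $h_{j+1}=\Psi(h_{j})$. Use $Q_{h_{j}}$ with an index $j$ drawn uniformly from $\{0,\dots,L-1\}$. The biases (\ref{bias}) telescope, and the mean of this random formula is
\[
\mu+\frac{N(h_{L}-h_{0})}{L}\,m.
\]
With $D$ fixed, this tends to $\mu$ as $L\rightarrow\infty$.

The formulas of degree $D$ with at most $(\frac12+5\varepsilon)D$ nodes form a compact metric space under weak convergence. The laws of our random formulas therefore have a convergent subsequence, and the limit law has mean exactly $\mu$. Since $\varepsilon$ was arbitrary, (\ref{triv}) completes the proof.
\end{proof}

\head{The variance.}

With (\ref{B}), all the nodes move together. To gain the factor $1/D$ we multiply (\ref{B}) by further independent factors of two kinds:
\begin{itemize}
\item the power $z^{2(n_{1}+n_{2})}$, with $n_{1},n_{2}$ independent and uniform on $\{1,\dots,k\}$;
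\item for each arc $A_{i}=[\pi(i-1)/k,\pi i/k]$, $1\leq i\leq k$, seven independent copies of
\[
b_{\xi}(z)=\frac{z^{2}-2r_{0}\xi z+r_{0}^{2}}{1-2r_{0}\xi z+r_{0}^{2}z^{2}},\qquad r_{0}=e^{-1/k},
\]
with $\xi$ uniform on $\cos(A_{i})$.
\end{itemize}
The zeros of $b_{\xi}$ are $r_{0}e^{\pm i\arccos\xi}$. Summing their Poisson kernels shows that the new $B$ still satisfies $|B'|\leq CD$. Its degree is even and at most $20k$. We take $c_{0}$ small enough, and $C_{1}$ large enough, to serve for this $B$ too.

Fix $g$. Lemma \ref{phase} with $\alpha=0$, applied conditionally on the new factors, shows that off $Z$ the measure $E\sigma$ has a density $\rho$ with
\begin{equation}
|\rho-1|\leq C/\omega. \label{rho}
\end{equation}
We will use the fact that $\int\omega^{-2}dm\leq C/D$.

\begin{lemma}
\label{pair}For fixed $g$ and $F\in L^{2}(m)$ supported in $(0,\pi)\setminus Z$,
\[
\var(\sigma F)\leq\frac{C}{D}\int F^{2}dm.
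\]
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of pairs $\theta,\theta'\in(0,\pi)\setminus Z$ with $|\theta-\theta'|>c_{0}/D$. It contains every pair of distinct nodes. We first show that if $(\theta,\theta')\in\Omega$, and $b_{\xi}$ is a factor attached to the arc containing $\theta$, then for integers $j\neq0$ and $l$,
\begin{equation}
\big|E\,b_{\xi}(e^{i\theta})^{j}b_{\xi}(e^{i\theta'})^{l}\big|\leq C|j|^{-1/3}. \label{osc}
\end{equation}

We have $b_{\xi}(e^{i\theta})=(\zeta-\xi)/(\bar\zeta-\xi)$, where
\[
\zeta=\cos\theta\cosh(1/k)+i\sin\theta\sinh(1/k).
\]
Define $\zeta'$ from $\theta'$ in the same way, and substitute $y=(\xi-\operatorname{Re}\zeta)/\operatorname{Im}\zeta$. Since $\sin\theta\geq c/D$, the variable $y$ is uniform on a subinterval of $[-C,C]$ of length at least $c$. The substitution sends $\zeta$ to $i$, and $\zeta'$ to a point $y_{1}+iy_{2}$ with $y_{2}>0$. These two images are at least $c$ apart, because
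\[
|\zeta-\zeta'|\geq|\cos\theta-\cos\theta'|\geq c\,D^{-1}\sin\theta.
\]

Put $q(y)=(y-y_{1})^{2}+y_{2}^{2}$. The phase in (\ref{osc}) has derivative
\[
\frac{2j}{1+y^{2}}\cdot\frac{q(y)-\nu(1+y^{2})}{q(y)},\qquad\nu=-\frac{ly_{2}}{j}.
\]
Let $q_{0}=1+y_{1}^{2}+y_{2}^{2}$, so that $q\leq Cq_{0}$ on our interval. Whatever the value of $\nu$, the polynomial $q(y)-\nu(1+y^{2})$ has a coefficient of modulus at least
\[
c\big(|y_{1}|+|y_{1}^{2}+y_{2}^{2}-1|\big)\geq cq_{0}.
\]
Its degree is at most two. So, for $0<\alpha\leq1$, its modulus is below $\alpha q_{0}$ only on a subset of our interval of length at most $C\sqrt{\alpha}$. The rest consists of boundedly many intervals on which the derivative of the phase is monotone and has modulus at least $c\alpha|j|$. Van der Corput's lemma bounds the expectation by $C(\sqrt{\alpha}+1/(\alpha|j|))$. Taking $\alpha=|j|^{-2/3}$ proves (\ref{osc}).

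Now let $a_{jl}(\theta,\theta')=E\exp(ij\Phi(\theta)+il\Phi(\theta'))$. Apply (\ref{osc}) to the seven factors at $\theta$ if $|j|\geq|l|$, and to the seven at $\theta'$ otherwise. By independence, on $\Omega$,
\[
|a_{jl}|\leq\frac{C\,\phi(j\theta+l\theta')}{(1+|j|+|l|)^{7/3}},\qquad\phi(x)=\Big|\frac1k\sum_{n=1}^{k}e^{2inx}\Big|^{2}.
\]
These bounds are summable over $(j,l)\in\mathbb{Z}^{2}$. By Lemma \ref{exact}, the measure $E(\sigma\otimes\sigma)$ therefore has on $\Omega$ the density
\[
\sum_{j,l}(-1)^{j+l}a_{jl}=\rho(\theta)\rho(\theta')-(\rho(\theta)-1)(\rho(\theta')-1)+\sum_{j\neq0,\ l\neq0}(-1)^{j+l}a_{jl}.
\]

Thus $\var(\sigma F)$ is a sum of four terms, each of modulus at most $CD^{-1}\int F^{2}dm$.
\begin{itemize}
\item The diagonal term $E\sum_{i}F(\theta_{i})^{2}/\Phi'(\theta_{i})^{2}$ is at most $2D^{-1}E\sigma(F^{2})$.
\item The part of $(E\sigma F)^{2}$ which is not cancelled comes from the strip $|\theta-\theta'|\leq c_{0}/D$, and $\rho$ is bounded there.
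\item The term containing $\rho-1$ is bounded by (\ref{rho}) and the Cauchy--Schwarz inequality.
\item For $j,l\neq0$, the kernel $\phi(j\theta+l\theta')$ has integral $1/k$ over $\T$ in either variable, so Schur's test bounds the last sum.
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{variance}]
Choose $\tau$ as before. From now on constants may also depend on $\tau$ and $\mu$. We have $c|\sin\theta|^{2s+1}\leq u\leq C$. We modify the construction in three ways.

First, take $\delta=0$ and $a=\frac12$ in the proof of Lemma \ref{env}. Then $q_{I}$ is the essential infimum of $\tilde u$ on $I\setminus Z$, and $G$ is a null set. Properties (i) and (ii) are unchanged. Property (iii) holds at each point $\theta\in(0,\pi)$ where $u$ is continuous. Indeed $q_{I}$ is close to $u(\theta)/(1+\eta)$ for cells in a small fixed neighbourhood of $\theta$, while the other cells contribute at least $cD^{-2s-1}e^{c\sqrt{D}}$ to the minimum defining $v$. The definition of $N$ also gives
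\[
c(|\sin\theta|+1/D)^{2s+1}\leq N\leq C.
\]

Second, no sweeping is needed. In Lemma \ref{core} take $K=\T$ and use the enlarged $B$. Then $S=T$, and $g$ solves $g=-\Delta-\Gamma(g)$, so it is independent of $B$. The bound $ES\leq Hm$ follows from (\ref{lip}) and (\ref{rho}).

Third, in Lemma \ref{rest} call a cell heavy only if $M_{I}>1$, and apply (C) independently to each heavy cell. Such a cell needs at most $C+C\log^{+}(1/\inf_{I}N)$ nodes. By (\ref{light}) the fraction of heavy cells tends to zero, and $\log|\sin\theta|$ is integrable. So the heavy cells use $o(D)$ nodes in all.

The formula (\ref{Q}) now has degree $D$ and at most $(\frac12+13\varepsilon)D$ nodes.

\textit{Unbiasedness.} The set $\mathcal{H}$ is convex, compact and metrizable in the weak$^{*}$ topology of $L^{\infty}(m)$. The mass of $(H-h)m$ does not depend on $h$, and its quantile function converges almost everywhere when $h$ converges. Generate the atoms by evaluating this quantile function at fixed random points. Then $\Delta$, $g$ and $T$ all converge almost surely when $h$ converges, so $\Psi$ is continuous. By the Schauder--Tychonoff theorem it has a fixed point $h$. By (\ref{bias}), $Q=Q_{h}$ is unbiased.

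\textit{The variance of $\widehat{\lambda}$.} Subtracting a polynomial of degree at most $D$ from $f$ does not change $\var(Qf)$. So it suffices to prove that $\var(Qf)\leq CD^{-1}\mu f^{2}$.

Each independent piece $\widehat{\lambda}_{j}$ of $\widehat{\lambda}$ satisfies $\widehat{\lambda}_{j}(N)\leq C/D$. For a single atom this holds because $N\leq C$. For a heavy cell $I$ it holds because $N$ varies by a bounded factor on $I$, and $\mu(I)\leq C/D$. By the Cauchy--Schwarz inequality,
\[
\var(\widehat{\lambda}(Nf))\leq\sum_{j}E\big[\widehat{\lambda}_{j}(N)\,\widehat{\lambda}_{j}(Nf^{2})\big]\leq\frac{C}{D}\,\mu f^{2}.
\]

\textit{The variance of $S$.} Put $F=Nf1_{\T\setminus Z}$. Then $S(Nf)=\sigma(FW_{g})$ and $\int F^{2}dm\leq C\mu f^{2}$. By Lemma \ref{pair} and evenness, the conditional variance of $\sigma(FW_{g})$ given $\widehat{\lambda}$ is at most $CD^{-1}\int F^{2}dm$. By (\ref{rho}), its conditional mean differs from
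\[
X=\int FW_{g}\,dm
\]
by at most $C(D^{-1}\int F^{2}dm)^{1/2}$. It remains to bound $\var X$.

Resample one piece of $\widehat{\lambda}$. Let $x_{j}$ and $x_{j}'$ be its old and new atoms; for a heavy cell let both be its centre. By (\ref{ker}) and (\ref{heavy}), $\Delta$ changes by at most
\[
\frac{C}{D}\sum_{\pm}\big(P(\theta\pm x_{j})+P(\theta\pm x_{j}')\big).
\]
Iterating (\ref{gam}), and using $P\ast P\leq CP$ and the smallness of $\tau$, we get a bound of the same form for the changes in $g$ and $W_{g}$. Hence $X$ changes by at most
\[
\frac{C}{D}\big((P\ast|F|)(x_{j})+(P\ast|F|)(x_{j}')\big).
\]

The expected number of points $x_{j}$ in any one cell is bounded. Indeed each of the two light parts gives a cell mass at most $C/D$, and its pieces have mass at least $c/D$ unless there is only one piece. The Efron--Stein inequality now gives
\[
\var X\leq\frac{C}{D^{2}}\sum_{j}E(P\ast F^{2})(x_{j})\leq\frac{C}{D}\int F^{2}dm.
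\]
Replacing $\varepsilon$ by $\varepsilon/13$ completes the proof.
\end{proof}

\section{Examples}

\begin{example}
The uniform distribution
\end{example}

Take $w=\frac12$ in Theorem \ref{variance}, with $n\leq(\frac12+\varepsilon)D$ nodes. One formula, which does not depend on the integrand, has all of the following properties.
\begin{itemize}
\item For every square integrable $f$, its standard error is $o(n^{-1/2})$.
\item For $f$ with $j$ square integrable derivatives, its standard error is $O(n^{-j-1/2})$. This is the best order possible for a randomized method (Bakhvalov (1959)).
\item If $f$ is bounded and analytic inside the Bernstein ellipse of parameter $\varrho>1$, then in every realization
\[
|Qf-\mu f|\leq2\min_{\deg\varphi\leq D}\|f-\varphi\|=O(\varrho^{-2n/(1+2\varepsilon)}).
\]
The corresponding bound for the formula of Gauss is $O(\varrho^{-2n})$.
\end{itemize}
Two independent copies give the unbiased variance estimate $(Q_{1}f-Q_{2}f)^{2}/2$.

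\begin{example}
Rough measures
\end{example}

Theorem \ref{main} applies to every probability measure on $[-1,1]$ which dominates a positive multiple of Lebesgue measure. Such a measure may have a nowhere continuous density, a Cantor component, and an atom at each rational. The theorem also covers densities with zeros of infinite order, such as a multiple of $\exp(-|x|^{-1/2})$. In all these cases positivity and Jensen's inequality give, for every polynomial $\varphi$ of degree at most $D$,
\[
\var(Qf)\leq E\,Q\big((f-\varphi)^{2}\big)=\int(f-\varphi)^{2}d\mu.
\]
This is the variance bound of Ermakov and Zolotukhin (1960), obtained with positive weights and asymptotically half as many nodes.

\begin{example}
No rate can replace $o(D)$
\end{example}

Let $\varepsilon_{D}\rightarrow0$ be any positive sequence. We construct a measure satisfying the hypotheses of both theorems, with
\[
n_{\mu}(D)\geq(\tfrac12+\varepsilon_{D})D\quad\text{for infinitely many }D.
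\]
Put $a_{l}=2^{-l}$. Choose multiples $M_{1}<M_{2}<\cdots$ of $6$, each dividing the next, so large that
\[
d_{l}:=\sum_{i<l}M_{i}\leq\frac{a_{l}M_{l}}{6},\qquad\varepsilon_{D}\leq\frac{a_{l}}{12}\ \text{ for }D\geq\frac{M_{l}}{2}.
\]
Let $\mu=um$, with $u$ proportional to $\prod_{i}|1-a_{i}z^{M_{i}}|^{-2}$. This function is positive and continuous.

Fix $l$, write $M=M_{l}$, and put $D=2M/3-1+d_{l}$, so that $M/2\leq D\leq M$. Let $Q$ be unbiased, of degree $D$, with at most $n$ nodes. Multiply $Q$ and $\mu$ by $\prod_{i<l}|1-a_{i}z^{M_{i}}|^{2}$ and divide by their common mass. This gives probability measures $Q'$ and $\mu'$ with $EQ'=\mu'$.

The density of $\mu'$ is a function of $z^{M}$, so $Q'\equiv_{2M/3-1}m$. That density is the product of $\sum_{j}a_{l}^{|j|}z^{jM}$ and a function with nonnegative Fourier coefficients. Since $a_{l}^{|j+1|}\geq a_{l}a_{l}^{|j|}$, its $M$th Fourier coefficient is at least $a_{l}$.

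The measure $Q'$ has at most $2n$ atoms on the circle. Its Herglotz transform is therefore $(1+U)/(1-U)$, where $U$ is a Blaschke product of degree at most $2n$. The vanishing moments force $U=z^{2M/3}B$. The $M$th Fourier coefficient of $Q'$ is then the coefficient of $z^{M/3}$ in $B$. Its modulus is at most
\[
\frac{3}{M}\int|B'|\,dm=\frac{3\deg B}{M}\leq\frac{3}{M}\Big(2n-\frac{2M}{3}\Big).
\]
Taking expectations, we find
\[
2n\geq\frac{2M}{3}+\frac{a_{l}M}{3}\geq D+\frac{a_{l}M}{6}\geq D+2\varepsilon_{D}D.
\]

\begin{example}
A measure for which unbiasedness doubles the cost
\end{example}

Let $x_{1},x_{2},\dots$ be distinct and dense in $[-1,1]$. Give $x_{i}$ a mass proportional to $2^{-i}y_{i}$, where the $y_{i}$ are independent and uniform on $[1,2]$. There are countably many finite sets $A$ of these points. So for almost every choice of the masses,
\[
\int\prod_{x_{i}\in A}(x-x_{i})\,d\mu(x)\neq0\qquad\text{for all }A.
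\]
Fix such a choice. The nodes of an unbiased positive formula almost surely lie among the $x_{i}$. If there are at most $D$ of them, the corresponding product is not integrated exactly. Thus $n_{\mu}(D)=D+1$ for every $D$, although $\mu$ has full support.

\section{Conclusion}

Under condition (\ref{sz}), quadrature of degree $D$ can be made exactly unbiased, with positive weights and a fixed budget, using only $o(D)$ nodes more than the formula of Gauss. For the densities of Theorem \ref{variance}, an arbitrarily small proportion of extra nodes also buys the variance factor of Monte Carlo.

The law of the formula depends on $\mu$, $D$ and $\varepsilon$, and not on the integrand. It is obtained by compactness or by a fixed point theorem, and we do not give an efficient way to sample it. We leave open whether Theorem \ref{main} holds for $p=1$, or for every density that is positive almost everywhere, and whether (\ref{vb}) holds without a continuity assumption.

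\end{document}
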